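\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bfX}{\boldsymbol{X}}
\DeclareMathOperator{\E}{E}

\allowdisplaybreaks

\begin{document}

\title{On the Terminal Complete Record of Independent Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $d$ independent stationary sequences with continuous marginal distributions. A complete record occurs when all of them set a record at the same time. For $d\ge2$ iid sequences there is almost surely a terminal complete record. We ask how much serial dependence this fact tolerates, and find that dimensions two and three behave differently. If $d\ge3$ and the sequences are strongly mixing, a terminal record exists almost surely, whatever the rate of mixing, although the expected number of complete records can be infinite. If $d=2$, it exists almost surely provided that the coefficients of absolute regularity of both sequences satisfy $\sum_n\beta(n)/(n\log n)<\infty$. This rate is sharp: when the series is allowed to diverge, a stationary absolutely regular Markov chain can share infinitely many record times with an independent iid sequence.
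\end{abstract}

\textbf{Keywords and phrases:} Multivariate records, complete records, terminal record, strong mixing, absolute regularity, Markov chain.

\section{Introduction}

Let $\bfX_n=(X^{(1)}_n,\dots,X^{(d)}_n)$, $n\in\Z$, be random vectors in $\R^d$, observed from time $1$ on. We assume throughout that the $d$ component sequences are independent of each other, and that each is strictly stationary with a continuous marginal distribution function. The observation $\bfX_n$, $n\ge1$, is a \emph{complete record} if $X^{(i)}_n>X^{(i)}_t$ for all $1\le t<n$ and all $i\le d$. Put
\[
T:=\sup\{n\ge1:\ \bfX_n\text{ is a complete record}\}.
\]
When $T$ is finite, $\bfX_T$ is called the \emph{terminal} complete record.

\citet{fkp17} investigated $T$ and $\bfX_T$ for independent and identically distributed (iid) observations. In that case a complete record occurs at time $n$ with probability $n^{-d}$, and $T$ is finite for $d\ge2$ because
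\begin{equation}\label{eq:first}
\sum_{n\ge1}\Pr(\bfX_n\text{ is a complete record})<\infty .
\end{equation}
Two kinds of independence enter this argument, one across the components and one over time. What happens without the first was studied by \citet{gr89}. We keep the first and ask how much of the second is needed for a terminal record to exist.

We measure serial dependence by the usual mixing coefficients, see \citet{br05}. Given random elements $V,W$, let $\alpha(V,W)$ be the supremum of the absolute difference between their joint law and the product of their laws over all measurable rectangles. Let $\beta(V,W)$ be the same supremum over all measurable sets. For a stationary sequence $(X_t)$ one obtains $\alpha(n)\le\beta(n)$ by taking $V=(X_t)_{t\le0}$ and $W=(X_t)_{t\ge n}$. The sequence is \emph{strongly mixing} if $\alpha(n)\to0$ and \emph{absolutely regular} if $\beta(n)\to0$. When several components are involved, $\alpha(n)$ and $\beta(n)$ denote the largest of their coefficients.

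Records of dependent stationary sequences have been studied under specific assumptions on the dependence. \citet{hp93} showed that the record times of a Gaussian sequence eventually coincide with those of a suitably coupled iid sequence, under conditions on the covariances. If every component admits such a coupling, the terminal record is inherited from the iid case. For $1$-dependent sequences see \citet{hmnp98}. \citet{bps18} allow records to cluster and prove, under regular variation, mixing and anticlustering conditions, that the rescaled record times converge to a compound Poisson process; see also \citet{ffm20}. Such a weak limit does not tell whether two sets of record times have finitely many common points. \citet{fkp18} computed probabilities of complete records for stationary Gaussian vectors. We know of no earlier result on the finiteness of $T$ under mixing conditions alone.

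We prove that, for $d\ge3$,
\[
\Pr(T>16n^4)\le C\left(\alpha(n)+\frac1n\right),\qquad n\in\N,
\]
with an absolute constant $C$. Thus three or more independent strongly mixing sequences have a terminal complete record with probability one. No rate of mixing and no restriction on the clustering of extremes is required. For $d=2$ the corresponding statement is false. Here we show that $T$ is almost surely finite if
\begin{equation}\label{eq:rate}
\sum_{n\ge2}\frac{\beta(n)}{n\log n}<\infty ,
\end{equation}
and that this rate cannot be weakened. For instance, the condition $\beta(n)=O((\log\log n)^{-p})$ guarantees a terminal record in dimension two if and only if $p>1$. These results cannot be obtained from \eqref{eq:first}: in every dimension that series can diverge under \eqref{eq:rate}.

The proofs rest on an estimate for a single sequence. Outside one event of small probability, the chance that a given interval contains a record time is almost as small as in the iid case, up to error terms attached to the dyadic scales, and these terms are summable. Section~\ref{sec:exc} prepares this estimate by treating first exceedance times, and Section~\ref{sec:rec} establishes it. In Section~\ref{sec:term} we deduce the existence of the terminal record (Theorems~\ref{th:three} and~\ref{th:two}). In Section~\ref{sec:sharp} we prove the sharpness of \eqref{eq:rate} (Theorem~\ref{th:sharp}), and show that mixing in the sense of ergodic theory does not suffice in any dimension.

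\section{Exceedance times}\label{sec:exc}

In this section and the next, $(X_t)_{t\in\Z}$ is a single real stationary sequence with a continuous marginal distribution function. Write $M(a,b]:=\max_{a<t\le b}X_t$. This variable has no atoms, so for each integer $k\ge0$ there is a smallest $u_k$ with
\[
\Pr\left(M(0,2^k]\le u_k\right)=\tfrac12 .
\]
The levels $u_k$ are nondecreasing. With $\inf\emptyset:=\infty$, let
\[
\sigma_k^+:=\inf\{t\ge1:X_t>u_k\},\qquad \sigma_k^-:=\inf\{t\ge1:X_{1-t}>u_k\}
\]
be the forward and backward waiting times for an exceedance of $u_k$. They have the same distribution, and $\Pr(\sigma_k^\pm>2^k)=1/2$. For an integer $K\ge0$ put $V_K:=(\sigma_k^-)_{k\ge K}$, $W_K:=(\sigma_k^+)_{k\ge K}$ and
\[
\eta_K:=\alpha\left(2^{\lfloor K/2\rfloor}\right)+2^{-K/2},\qquad
\bar\eta_K:=\beta\left(2^{\lfloor K/2\rfloor}\right)+2^{-K/2}.
\]

\begin{lemma}\label{lem:basic}
For $m,n\in\N$ and $k,K\ge0$ we have
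\begin{enumerate}[label=(\roman*)]
\item $\Pr(\sigma_k^+\le m,\ \sigma_k^->n)\le m/n$;
\item $\Pr(\sigma_k^\pm\le m)\le2\alpha(m)+4m2^{-k}$;
\item $\Pr(\sigma_k^\pm>m2^{k+1})\le2^{-m}+2\alpha(2^k)$;
\item $\alpha(V_K,W_K)\le8\eta_K$ and $\beta(V_K,W_K)\le8\bar\eta_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The events $\{X_t>u_k\ge M(t-1-n,t-1]\}$ are disjoint for $n$ consecutive values of $t$, so each has probability at most $1/n$. The event in (i) implies one of them with $1\le t\le m$.

(ii) The event $\{M(-m-2^k,-m]\le u_k\}$ has probability $1/2$. Its intersection with $\{\sigma_k^+\le m\}$ therefore has probability at least $\Pr(\sigma_k^+\le m)/2-\alpha(m)$. By (i), applied with the origin moved to $-m$, this intersection has probability at most $2m/2^k$.

(iii) Let $\pi_m$ be the probability that $u_k$ is exceeded in none of the intervals $(2i\,2^k,(2i+1)2^k]$, $0\le i<m$. Then $\pi_1=1/2$ and $\pi_m\le\pi_{m-1}/2+\alpha(2^k)$, which gives the bound.

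(iv) Let $n=2^{\lfloor K/2\rfloor}$ and $W':=(\inf\{t>n:X_t>u_k\})_{k\ge K}$. We have $W'=W_K$ unless $\sigma_K^+\le n$. Replacing $W_K$ by $W'$ thus changes both the joint law and the product law by at most $\Pr(\sigma_K^+\le n)$ on any set. By (ii),
\[
\alpha(V_K,W_K)\le\alpha(n)+2\Pr(\sigma_K^+\le n)\le5\alpha(n)+8\cdot2^{-K/2}.
\]
The same argument applies to $\beta$.
\end{proof}

The error terms in (ii) and (iii) need not be summable over the levels. We shall replace them by a single exceptional event that serves all levels at once. The next lemma selects this event. It is in the spirit of the theorem of \citet{br90} that strong mixing amounts to $\rho$-mixing except on small sets; see also \citet{bb85}. For us it is essential that the selection runs from the highest level downwards. From now on $J\ge K$ is a finite cutoff, and no constant depends on $K$ or $J$.

\begin{lemma}\label{lem:select}
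Let $0<c<1$ and $\eta_K\le c^2/16$. For $K\le k\le J$ and $i=0,1,\dots$, let $E^-_{k,i}$ be an event determined by $V_K$ and $E^+_{k,i}$ an event determined by $W_K$, each of probability at most $c/2$. Put $E^\pm_{k,\infty}:=\emptyset$. Then there are $i_K,\dots,i_J\in\{0,1,\dots,\infty\}$ such that, with
\begin{align*}
U_k^\pm&:=\bigcup_{l=k}^JE^\pm_{l,i_l},\qquad U^\pm_{J+1}:=\emptyset,\\
g_k(i)&:=\Pr\left(E^-_{k,i}\setminus U^-_{k+1}\right)+\Pr\left(E^+_{k,i}\setminus U^+_{k+1}\right),\\
h_k(i)&:=\Pr\left((E^-_{k,i}\cap E^+_{k,i})\setminus(U^-_{k+1}\cap U^+_{k+1})\right),
\end{align*}
we have $h_k(i)\le c\,g_k(i)$ for all $i<i_k$, and $\Pr(U_K^-)+\Pr(U_K^+)\le16\eta_K/c$.
\end{lemma}

\begin{proof}
For $k=J,J-1,\dots,K$ let $i_k$ be the least $i$ with $h_k(i)>c\,g_k(i)$, and $i_k=\infty$ if there is none. Put
\[
x_k:=\Pr(U_k^-)+\Pr(U_k^+)=\sum_{l=k}^Jg_l(i_l).
\]
By Lemma~\ref{lem:basic}(iv),
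\begin{equation}\label{eq:boot}
c\,x_k\le\sum_{l=k}^Jh_l(i_l)\le\Pr(U_k^-\cap U_k^+)\le8\eta_K+\frac{x_k^2}4 .
\end{equation}
We have $x_{J+1}=0$. Suppose that $x_{k+1}\le16\eta_K/c$, which is at most $c$. Since $g_k(i_k)\le c$, we get $x_k\le2c$. Hence $x_k^2/4\le c\,x_k/2$, and \eqref{eq:boot} gives $x_k\le16\eta_K/c$. The assertion follows by downward induction.
\end{proof}

\begin{lemma}\label{lem:tails}
Let $K\le J$.
\begin{enumerate}[label=(\roman*)]
\item For $0<\theta<1$ there is an event $B$, determined by $W_K$, with $\Pr(B)\le C\eta_K$ and
\[
\Pr\left(\{\sigma_k^+\le2^j\}\setminus B\right)\le C2^{\theta(j-k)},\qquad K\le k\le J,\quad 0\le j\le k.
\]
\item For $p>0$ there is an event $A$, determined by $V_K$, with $\Pr(A)\le C\eta_K$ and
\[
\Pr\left(\{\sigma_k^->2^j\}\setminus A\right)\le C2^{p(k-j)},\qquad K\le k\le J,\quad j\ge k.
\]
\end{enumerate}
The constant $C$ depends only on $\theta$, respectively on $p$.
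\end{lemma}

\begin{proof}
Take $c:=1-2^{\theta-1}$ in (i) and $c:=2^{-p-1}$ in (ii), and fix $r\in\N$ with $6\cdot2^{-r}\le c/2$. We may assume that $\eta_K\le\min(c^2/16,2^{-r})$, since otherwise the whole sample space can be taken as the exceptional event. Then $K\ge2r$, and Lemma~\ref{lem:basic}(ii),(iii) show that
\[
\Pr(\sigma_k^\pm\le2^{k-r})\le c/2,\qquad\Pr(\sigma_k^\pm>2^{k+r})\le c/2,\qquad k\ge K .
\]

(i) Apply Lemma~\ref{lem:select} to $E^\pm_{k,i}:=\{\sigma_k^\pm\le2^{k-r-i}\}$ and put $B:=U_K^+$. Let $1\le i\le k-r$ and $m:=2^{k-r-i}$. Consider a path in $E^+_{k,i}\setminus U^+_{k+1}$ with $\sigma_k^->m$, and move the origin $m$ steps to the left. No exceedance of $u_k$ is passed, so $\sigma_l^+$ increases by $m$ for every $l\ge k$. The new path satisfies $m<\sigma_k^+\le2m$, and it is still outside $U^+_{k+1}$. By stationarity,
\[
\Pr\left(\{m<\sigma_k^+\le2m\}\setminus U^+_{k+1}\right)\ge\Pr\left(E^+_{k,i}\setminus U^+_{k+1}\right)-h_k(i).
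\]
The same holds with time reversed. Adding the two inequalities gives
\[
g_k(i-1)\ge2g_k(i)-2h_k(i).
\]
If $i<i_k$, the right-hand side is at least $(2-2c)g_k(i)=2^\theta g_k(i)$. Since $g_k(0)\le1$, we obtain $g_k(i)\le2^{-\theta i}$ for such $i$. If $i\ge i_k$, then $E^+_{k,i}\subseteq B$. Hence $\Pr(E^+_{k,i}\setminus B)\le2^{-\theta i}$ for all $0\le i\le k-r$. This is the assertion for $j\le k-r$, with $C\ge2^{\theta r}$. For $j>k-r$ it is trivial.

(ii) Apply Lemma~\ref{lem:select} to $E^\pm_{k,i}:=\{\sigma_k^\pm>2^{k+r+i}\}$ and put $A:=U_K^-$. Let $m:=2^{k+r+i}$. Consider a path in $E^+_{k,i+1}\setminus U^+_{k+1}$, and move the origin $m$ steps to the right. Now $\sigma_l^+$ decreases by $m$ for every $l\ge k$, so the new path is still outside $U^+_{k+1}$. It lies in $E^-_{k,i}\cap E^+_{k,i}$. Therefore $\Pr(E^+_{k,i+1}\setminus U^+_{k+1})\le h_k(i)$. Together with the time-reversed inequality this yields
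\[
g_k(i+1)\le2h_k(i)\le2^{-p}g_k(i),\qquad i<i_k .
\]
As before, $\Pr(E^-_{k,i}\setminus A)\le2^{-pi}$ for all $i\ge0$, and the assertion follows.
\end{proof}

In dimension two we shall need the exponent $\theta=1$. It is available in terms of the coefficients $\beta(n)$.

\begin{lemma}\label{lem:beta}
For $K\le J$ there is an event $B$, determined by $W_K$, with $\Pr(B)\le32\bar\eta_K$ and
\[
\Pr\left(\{\sigma_k^+\le m\}\setminus B\right)\le4m2^{-k},\qquad K\le k\le J,\quad m\in\N .
\]
\end{lemma}

\begin{proof}
For $k=J,J-1,\dots,K$ let $m_k$ be the largest integer $m\ge0$ for which the event
\[
\{\sigma_k^+\le m\}\setminus\bigcup_{l=k+1}^J\{\sigma_l^+\le m_l\}
\]
has probability at least $4m2^{-k}$. Let $B_k$ be this event with $m=m_k$. The $B_k$ are disjoint, and their union $B$ contains every $\{\sigma_k^+\le m_k\}$. The asserted inequality is thus trivial for $m\le m_k$, and holds by maximality for $m>m_k$.

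Consider the event $\bigcup_k\left(B_k\cap\{\sigma_k^->2^k\}\right)$. If $V_K$ and $W_K$ were independent, it would have probability $\Pr(B)/2$. By Lemma~\ref{lem:basic}(i), its true probability is at most $\sum_km_k2^{-k}\le\Pr(B)/4$. Hence $\Pr(B)/4\le\beta(V_K,W_K)\le8\bar\eta_K$.
\end{proof}

\section{Record times}\label{sec:rec}

Fix $\theta\in(0,1]$ and put
\[
\varepsilon_K:=\eta_K\quad\text{if }\theta<1,\qquad\varepsilon_K:=\bar\eta_K\quad\text{if }\theta=1 .
\]
Constants in this section depend only on $\theta$. For integers $0\le j\le k$ let
\[
H(j,k):=\left\{M(0,2^j]>M(-2^k,0]\right\}.
\]
These events decrease in $k$. For an iid sequence, $H(j,k)$ has probability at most $2^{j-k}$. In general there is the following union bound, in which the mixing coefficient is paid for only once.

\begin{prop}\label{prop:union}
There is a constant $C_0\ge1$ such that, for every $K$ and every finite set $\mathcal S$ of pairs $(j,k)$ with $K\le j\le k$,
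\[
\Pr\Bigg(\bigcup_{(j,k)\in\mathcal S}H(j,k)\Bigg)\le C_0\Bigg(\varepsilon_K+\sum_{(j,k)\in\mathcal S}2^{\theta(j-k)}\Bigg).
\]
\end{prop}

\begin{proof}
Let $J$ be the largest $k$ that appears in $\mathcal S$. Suppose first that $\theta<1$. Put $\theta':=(1+\theta)/2$, $\gamma:=1-\theta/\theta'$ and $p:=\theta/\gamma$, and take $B$ and $A$ from Lemma~\ref{lem:tails} with the exponents $\theta'$ and $p$. For every level $l$,
\[
H(j,k)\subseteq\{\sigma_l^+\le2^j\}\cup\{\sigma_l^->2^k\},
\]
because outside the right-hand side we have $M(0,2^j]\le u_l<M(-2^k,0]$. The choice $l:=k-\lfloor\gamma(k-j)\rfloor\in[j,k]$ gives
\[
\Pr\left(H(j,k)\setminus(A\cup B)\right)\le C2^{\theta'(j-l)}+C2^{p(l-k)}\le C(1+2^p)2^{\theta(j-k)} .
\]
It remains to sum over $\mathcal S$ and add $\Pr(A\cup B)$.

Now let $\theta=1$. According as $M(-2^k,0]$ lies above $u_k$, at or below $u_j$, or in one of the intervals $(u_l,u_{l+1}]$ between them, we find that $H(j,k)$ is contained in
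\[
H'(j,k):=\{\sigma_k^+\le2^j\}\cup\{\sigma_j^->2^k\}\cup\bigcup_{l=j}^{k-1}\{\sigma_l^+\le2^j,\ \sigma_{l+1}^->2^k\}.
\]
This event is determined by $(V_K,W_K)$. Let $Q$ be the product of the laws of $V_K$ and $W_K$. Take $B$ from Lemma~\ref{lem:beta} and $A$ from Lemma~\ref{lem:tails}(ii) with $p=2$. Then
\[
Q\left(H'(j,k)\setminus(A\cup B)\right)\le4\cdot2^{j-k}+C4^{j-k}+4C\sum_{l=j}^{k-1}2^{j-l}4^{l+1-k}\le C'2^{j-k}.
\]
So the union of the $H'(j,k)$ over $\mathcal S$ satisfies the asserted bound under $Q$. By Lemma~\ref{lem:basic}(iv), its true probability is larger by at most $8\bar\eta_K$.
\end{proof}

Next we distribute the term $\varepsilon_K$ over the scales. This gives the estimate announced in the Introduction. A \emph{record time} is an $n\ge1$ with $X_n>X_t$ for all $1\le t<n$.

\begin{prop}\label{prop:hit}
For $K\le J$ there are an event $G$ and numbers $b_K,\dots,b_J\ge0$, with sum at most $1$, such that
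\begin{equation}\label{eq:b}
\Pr(G^{\mathrm c})\le3C_0\varepsilon_K,\qquad\sum_{i=L}^Jb_i\le2C_0\varepsilon_L\quad\text{for all }L\ge K,
\end{equation}
and, for all integers $K\le j\le k\le J$ and $2^k\le a\le2^{k+1}$,
\begin{equation}\label{eq:hit}
\Pr\left(G\cap\{(a,a+2^j]\text{ contains a record time}\}\right)\le4C_02^{\theta(j-k)}+\sum_{i=j}^kb_i .
\end{equation}
\end{prop}

\begin{proof}
For $j=J,J-1,\dots,K$ we define $k_j$ and an event $F_j$ as follows. Let $k_j$ be the least $k\ge j$ with
\[
\Pr\Bigg(H(j,k)\setminus\bigcup_{i=j+1}^JF_i\Bigg)\ge4C_02^{\theta(j-k)},
\]
and put $F_j:=H(j,k_j)$. If there is no such $k$, put $k_j:=\infty$ and $F_j:=\emptyset$. Since $C_0\ge1$ and $\theta\le1$, we always have $k_j\ge j+2$. Moreover,
\begin{equation}\label{eq:thin}
\Pr\Bigg(H(j,k)\setminus\bigcup_{i=j}^JF_i\Bigg)\le4C_02^{\theta(j-k)},\qquad k\ge j .
\end{equation}
Indeed, this holds by definition for $k<k_j$, while $H(j,k)\subseteq F_j$ for $k\ge k_j$.

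Let $D_j:=F_j\setminus\bigcup_{i>j}F_i$ and $b_j:=\Pr(D_j)$. Then $b_j\ge4C_02^{\theta(j-k_j)}$, and Proposition~\ref{prop:union}, with $L$ in place of $K$, yields
\[
\sum_{j=L}^Jb_j=\Pr\Bigg(\bigcup_{j=L}^JF_j\Bigg)\le C_0\varepsilon_L+\frac14\sum_{j=L}^Jb_j .
\]
This implies the second bound in \eqref{eq:b}. Define $G$ by
\[
G^{\mathrm c}:=\bigcup_{j:\,k_j<\infty}H(j+1,k_j-1).
\]
By Proposition~\ref{prop:union} again,
\[
\Pr(G^{\mathrm c})\le C_0\varepsilon_K+4C_0\sum_j2^{\theta(j-k_j)}\le C_0\varepsilon_K+\sum_jb_j\le3C_0\varepsilon_K .
\]

To prove \eqref{eq:hit}, let a superscript $a$ denote an event with the origin moved to $a$. If $(a,a+2^j]$ contains a record time, then $H(j,k)^a$ occurs, because $a\ge2^k$. Suppose that $F_i^a$ occurs for some $i>k$. Then $0\le a\le2^i\le2^{k_i-1}$, so that
\[
M(0,2^{i+1}]\ge M(a,a+2^i]>M(a-2^{k_i},a]\ge M(-2^{k_i-1},0],
\]
and $G$ fails. Consequently, the event in \eqref{eq:hit} is contained in
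\[
\Bigg(H(j,k)^a\setminus\bigcup_{i=j}^JF_i^a\Bigg)\cup\bigcup_{i=j}^kD_i^a .
\]
Stationarity and \eqref{eq:thin} complete the proof.
\end{proof}

\section{Terminal record}\label{sec:term}

We return to $d$ independent components. Fix $\theta\in(1/d,1]$ and $J\ge2K$, and apply Proposition~\ref{prop:hit} to each component. This gives independent events $G^{(1)},\dots,G^{(d)}$ and $d$ sets of coefficients. From now on $b_i$ is the sum of the $d$ coefficients with index $i$, and $b_i:=0$ for $i\notin[K,J]$. With $\varepsilon_L$ formed from the largest mixing coefficients of the components, we have
\begin{equation}\label{eq:bsum}
\sum_ib_i\le d,\qquad\sum_{i\ge L}b_i\le2dC_0\varepsilon_L,\quad L\ge K .
\end{equation}

\begin{lemma}\label{lem:block}
For $2K\le k\le J$ let $\delta_k\ge2^{-k/2}$ be numbers such that
\begin{equation}\label{eq:delta}
\sum_{i=j}^kb_i\le\delta_k^\theta\qquad\text{whenever }\delta_k\le2^{j-k}\le1 .
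\end{equation}
Then, with $C$ depending only on $d$ and $\theta$,
\[
\Pr\left(\text{a complete record occurs in }(4^K,2^{J+1}]\right)\le C\Bigg(\varepsilon_K+\sum_{k=2K}^J\delta_k^{d\theta-1}\Bigg).
\]
\end{lemma}

\begin{proof}
Let $G:=G^{(1)}\cap\dots\cap G^{(d)}$, so that $\Pr(G^{\mathrm c})\le3dC_0\varepsilon_K$. It suffices to bound by $C\delta_k^{d\theta-1}$ the probability that $G$ holds and a complete record occurs in $(2^k,2^{k+1}]$. We may assume $\delta_k<1$. Choose $j$ with $\delta_k\le2^{j-k}<2\delta_k$. Then $K\le k/2\le j\le k$. Divide $(2^k,2^{k+1}]$ into $2^{k-j}\le1/\delta_k$ intervals of length $2^j$. An interval containing a complete record contains a record time of every component. By independence, \eqref{eq:hit} and \eqref{eq:delta}, the probability in question is at most
\[
\delta_k^{-1}\left((8C_0+1)\delta_k^\theta\right)^d.\qedhere
\]
\end{proof}

For $\theta<1$ we use
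\begin{equation}\label{eq:choice}
\delta_k:=2^{-k/2}+\sum_{i\le k}b_i2^{(1-\theta)(i-k)} .
\end{equation}
This choice satisfies \eqref{eq:delta}, because $\sum_{i=j}^kb_i\le2^{(1-\theta)(k-j)}\delta_k\le\delta_k^\theta$ when $2^{k-j}\le1/\delta_k$.

\begin{theorem}\label{th:three}
Let $d\ge3$, and let the components be independent stationary sequences with continuous marginal distribution functions. There is an absolute constant $C$ such that
\[
\Pr(T>16n^4)\le C\left(\alpha(n)+\frac1n\right),\qquad n\in\N .
\]
In particular, $T<\infty$ almost surely if the components are strongly mixing.
\end{theorem}

\begin{proof}
Deleting components cannot decrease $T$, so we may assume $d=3$. Take $\theta=2/3$, for which $d\theta-1=1$. By \eqref{eq:bsum}, the numbers \eqref{eq:choice} satisfy
\[
\sum_{k=2K}^J\delta_k\le C2^{-K}+C\sum_ib_i\le C'\eta_K .
\]
We apply Lemma~\ref{lem:block} and let $J\to\infty$ to obtain $\Pr(T>4^K)\le C\eta_K$. Now take $K=2L$, where $n\le2^L<2n$. Then $4^K<16n^4$ and $\eta_K\le\alpha(n)+1/n$.
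\end{proof}

A stationary, aperiodic, Harris recurrent Markov chain is absolutely regular, see \citet[Section 3]{br05}. The theorem therefore applies to any three independent real chains of this kind with continuous margins.

In dimension two, the exponent $d\theta-1$ reaches $1$ only at $\theta=1$. The geometric weights in \eqref{eq:choice} are then lost, and a logarithm of the scale index appears in their place. This is the origin of condition \eqref{eq:rate}.

\begin{theorem}\label{th:two}
Let $d=2$, and let the components be independent stationary sequences with continuous marginal distribution functions. Then $T<\infty$ almost surely under either of the following conditions:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{n\ge2}\beta(n)/(n\log n)<\infty$;
\item $\alpha(n)=O((\log n)^{-\gamma})$ for some $\gamma>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\theta=1$, $K\ge8$ and
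\[
\delta_k:=k^{-2}+\sum_{k-2\log_2k\le i\le k}b_i .
\]
For $k\ge16$ we have $k^{-2}\ge2^{-k/2}$. Condition \eqref{eq:delta} holds because $2^{j-k}\ge\delta_k$ implies $j\ge k-2\log_2k$. If $b_i$ appears in $\delta_k$, $k\ge2K$, then $k\le2i$, and hence $i\le k\le i+2\log_2(2i)$. Using $\log i\le\log K+\sum_{L=K}^{i-1}1/L$ and \eqref{eq:bsum}, we get
\[
\sum_{k=2K}^J\delta_k\le\frac1K+C\sum_{i\ge K}b_i\log i\le\frac1K+C'\bar\eta_K\log K+C'\sum_{L\ge K}\frac{\bar\eta_L}L .
\]
Lemma~\ref{lem:block}, with $J\to\infty$, bounds $\Pr(T>4^K)$ by a constant multiple of the right-hand side. Since $\beta(n)$ is nonincreasing, condition (i) is equivalent to $\sum_L\beta(2^L)/L<\infty$, and so to $\sum_L\bar\eta_L/L<\infty$. By monotonicity we also have
\[
\bar\eta_K\log K\le C\sum_{\sqrt K\le L\le K}\frac{\bar\eta_L}L\xrightarrow[K\to\infty]{}0 .
\]
Thus $\Pr(T>4^K)\to0$.

(ii) Here $\eta_L=O(L^{-\gamma})$, and we let constants depend on this bound. Choose $\theta\in(1/2,1)$ so close to $1$ that $\lambda:=\gamma(2\theta-1)-(2-2\theta)>0$, and use \eqref{eq:choice}. For $L\ge2K$, splitting the sum over $i$ at $L/2$ and using \eqref{eq:bsum} gives
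\[
\sum_{k\ge L}\delta_k\le C\Bigg(2^{-L/2}+2^{-(1-\theta)L/2}+\sum_{i\ge L/2}b_i\Bigg)\le C'L^{-\gamma}.
\]
By H\"older's inequality,
\[
\sum_{L\le k<2L}\delta_k^{2\theta-1}\le L^{2-2\theta}\left(C'L^{-\gamma}\right)^{2\theta-1}\le CL^{-\lambda}.
\]
We sum over $L=2K,4K,\dots$ and apply Lemma~\ref{lem:block} with $J\to\infty$. The result is $\Pr(T>4^K)\le C(\eta_K+K^{-\lambda})$, which tends to zero.
\end{proof}

We do not know whether $\beta$ can be replaced by $\alpha$ in condition (i).

\section{Sequences without a terminal record}\label{sec:sharp}

We construct a Markov chain whose paths consist of increasing runs, the higher runs being rare but possibly long. Let $w_0:=0$, let $w_1,w_2,\dots\in[0,1]$ be summable, and put
\[
\ell_k:=1+\lfloor w_k2^k\rfloor,\qquad k\ge0 .
\]
Time is divided into independent cycles. A cycle has type $k$ with probability $2^{-k-1}$, and its length is then $\ell_k$. The length $\tau$ of a cycle has finite mean and equals $1$ with probability at least $1/2$. Let $(Z_t)_{t\in\Z}$ be the stationary Markov chain with $Z_t=(k,i)$ when $t$ is the $i$-th time of a cycle of type $k$. Let $\xi_t$ be iid uniform variables on $(0,1)$, independent of this chain, and set
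\begin{equation}\label{eq:chain}
X_t:=k+\frac{i-1+\xi_t}{\ell_k}\qquad\text{if }Z_t=(k,i).
\end{equation}
Since $X_t$ determines $Z_t$, this is a stationary Markov chain. Its marginal distribution is continuous.

The next lemma uses the classical coupling of renewal processes, see \citet{pi74} and \citet{li79}. We include the argument to obtain the bound in the form needed here.

\begin{lemma}\label{lem:mix}
For the chain \eqref{eq:chain} there is a constant $C$ such that
\[
\beta(x^2+1)\le C\Bigg(x^{-4}+\sum_{k:\,2^k\ge x}w_k\Bigg),\qquad x\in\N .
\]
\end{lemma}

\begin{proof}
Call the last time of a cycle a renewal, and let $Z'$ be an independent copy of $Z$. If we follow $Z$ up to the first common renewal $t\ge0$ and $Z'$ afterwards, we obtain a copy of $Z$ with the same past. Hence $\beta(x^2+1)$ is at most the probability that there is no common renewal in $[0,x^2]$.

Let $S_0$ be the first renewal of $Z$ at or after $0$, let $S_1$ be the first renewal of $Z'$ at or after $S_0$, let $S_2$ be the first renewal of $Z$ at or after $S_1$, and so on. Put
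\[
r(x):=\E(\tau-x)^+\le\sum_{k:\,2^k\ge x}w_k .
\]
By stationarity and independence, each of $S_0$ and $S_1-S_0$ exceeds $x$ with probability at most $r(x)$. For $a\ge1$, given $S_0,\dots,S_a$, the chain that defines $S_{a+1}$ starts afresh at $S_{a-1}$. So $S_{a+1}-S_a>x$ has conditional probability at most $\sum_{i\ge1}\Pr(\tau>x+i)\le r(x)$. Furthermore, $S_{a+1}=S_a$ has conditional probability at least some fixed $c>0$. Indeed, the probability of a renewal $n$ steps after a given one is positive for all $n\ge0$, and it tends to $1/\E\tau$ by the renewal theorem.

Let $N$ be the least $a\ge1$ with $S_{a+1}=S_a$. Then $S_N$ is a common renewal, and $\Pr(N\ge a)\le(1-c)^{a-1}$. If $N<x$ and none of $S_0,S_1-S_0,\dots,S_N-S_{N-1}$ exceeds $x$, then $S_N\le x^2$. Therefore
\[
\beta(x^2+1)\le(1-c)^{x-1}+(2+1/c)\,r(x).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:harm}
If $w_k=O(1/k)$ and $\sum_{k\ge1}w_k\log k=\infty$, then the reciprocals of the record times of the chain \eqref{eq:chain} have an infinite sum almost surely.
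\end{lemma}

\begin{proof}
Give the number $0$ to the cycle containing time $1$, and the numbers $1,2,\dots$ to the subsequent ones. Let $\nu_k$ be the least $i\ge1$ such that cycle $i$ has type at least $k$. It is geometric with parameter $2^{-k}$. Independently of $\nu_k$, that cycle has type exactly $k$ with probability $1/2$. In this case put $Y_k:=\min(1,\ell_k/\nu_k)$, and otherwise put $Y_k:=0$.

By the strong law of large numbers there is a finite random $\Lambda$ such that cycle $i$ ends by time $\Lambda i$, for all $i\ge1$. If $Y_k>0$ and $k$ exceeds the type of cycle $0$, then all $\ell_k$ times in cycle $\nu_k$ are record times. Their reciprocals sum to at least $\ell_k/(\Lambda\nu_k)\ge Y_k/\Lambda$. Different $k$ give different cycles, so it suffices to prove that $\sum_kY_k=\infty$ almost surely.

We have $w_k\le\ell_k2^{-k}=O(1/k)$, and $(1-2^{-k})^{i-1}\ge1/4$ for $k\ge1$ and $i\le2^k$. Hence, for large $k$,
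\[
\E Y_k\ge\frac{2^{-k}}8\sum_{i=\ell_k}^{2^k}\frac{\ell_k}i\ge\frac{w_k}8\log\frac{2^k}{\ell_k}\ge\frac{w_k\log k}{16},
\]
and $\sum_k\E Y_k=\infty$. For $k<l$ let $Y_l'$ be defined like $Y_l$, but from the cycles after $\nu_k$, renumbered from $1$. It is independent of $Y_k$ and has the law of $Y_l$. On $\{Y_k>0\}$ we have $Y_l\le Y_l'$. Thus $\E(Y_kY_l)\le\E Y_k\E Y_l$, and the variance of $Y_1+\dots+Y_n$ is at most its mean. By Chebyshev's inequality these partial sums tend to infinity in probability, and by monotonicity they do so almost surely.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $f(n)$ be a nonincreasing sequence tending to zero with
\[
\sum_{n\ge2}\frac{f(n)}{n\log n}=\infty .
\]
Then there is a stationary Markov chain $(X^{(1)}_t)$, with a continuous marginal distribution function and $\beta(n)=O(f(n)+1/n)$, that has the following property. If $(X^{(2)}_t)$ is an independent iid sequence with a continuous distribution function, then $(X^{(1)}_t,X^{(2)}_t)$ has infinitely many complete records almost surely.
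\end{theorem}

\begin{proof}
We may assume $f\le1$. For $s\ge0$ put $x_s:=2^{2^s}$ and $f_s:=f(x_{s+2})$. The sum of $1/(n\log n)$ over $x_{s+2}<n\le x_{s+3}$ is at most $\log2$, so $\sum_sf_s=\infty$. We take the chain \eqref{eq:chain} with
\[
w_k:=2^{-s}(f_s-f_{s+1}),\qquad2^s\le k<2^{s+1}.
\]
Then $\sum_{k\ge2^s}w_k=f_s$. For $x_s^2<n\le x_s^4=x_{s+2}$, Lemma~\ref{lem:mix} gives
\[
\beta(n)\le C\left(x_s^{-4}+f_s\right)\le C\left(1/n+f(n)\right).
\]
Moreover, $w_k\le2/k$ and
\[
\sum_{k\ge1}w_k\log_2k\ge\sum_{s\ge1}s(f_s-f_{s+1})=\sum_{s\ge1}f_s=\infty .
\]
So Lemma~\ref{lem:harm} applies. The events that $n$ is a record time of the iid sequence are independent and have probabilities $1/n$, see, e.g., \citet[Section 4.1]{re87}. Conditionally on the chain, the second Borel--Cantelli lemma shows that infinitely many of its record times are record times of the iid sequence.
\end{proof}

We close with two examples. The first shows that the expected number of complete records does not decide whether a terminal record exists. The second shows that strong mixing in Theorem~\ref{th:three} cannot be replaced by mixing in the sense of ergodic theory.

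\begin{ex}
Let the $d\ge2$ components be independent copies of the chain \eqref{eq:chain} with $w_k=k^{-2}$. By Lemma~\ref{lem:mix} we have $\beta(n)=O(1/\log n)$, so \eqref{eq:rate} holds and $T<\infty$ almost surely. On the other hand, $n$ is a record time of a component whenever the times $1,\dots,n$ belong to one cycle. For $n\ge2$ this has probability
\[
\frac{\E(\tau-n+1)^+}{\E\tau}\ge\frac1{4\E\tau}\sum_{k:\,2^k\ge2nk^2}k^{-2}\ge\frac c{\log n},
\]
with some $c>0$, the sum being over $k\ge1$. Hence the series \eqref{eq:first} diverges for every $d$.
\end{ex}

\begin{ex}
Let $\kappa_t$, $t\in\Z$, be iid with $\Pr(\kappa_t=i)=q_i$ proportional to $2^{-i!}$, $i\in\N$. Let $\xi_t$ be iid uniform on $(0,1)$ and independent of them. Put
\[
a_t:=\min\{a\ge1:\kappa_{t-a}>\kappa_t\},\qquad X_t:=\kappa_t+1-\frac1{a_t+\xi_t}.
\]
This sequence is a stationary function of an iid sequence, so it is mixing in the sense of ergodic theory. Its marginal distribution is continuous. If $\kappa_n\ge\kappa_t$ for all $1\le t<n$, then $n$ is a record time. Indeed, $\kappa_t<\kappa_n$ implies $X_t<\kappa_n<X_n$, and $\kappa_t=\kappa_n$ implies $a_n=a_t+n-t\ge a_t+1$.

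Take $d$ independent copies and $N_i:=2^{i\cdot i!}$. Then $N_i\sum_{j>i}q_j\to0$ and $N_iq_i^d\to\infty$. Thus, with probability tending to one, no copy has $\kappa_t>i$ for any $1\le t\le N_i$, and at some time $n\in(N_i/2,N_i]$ all copies have $\kappa_n=i$. At that time a complete record occurs. Therefore $T=\infty$ almost surely, in every dimension $d$.
\end{ex}

\end{document}
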